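# When a Dialogue with the Helper Improves the Testing of a Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

> A statistician sees the output of a binary symmetric channel and a helper sees its input. They test crossover probability $p_0\in(0,1/2]$ against $p_1\in(0,1)$ and may exchange any number of messages of limited total rate. The error of the first kind must vanish, and the error of the second kind must have a prescribed exponent. For every attainable positive exponent, we prove that a dialogue needs a smaller rate than a single message of the helper if and only if $p_0<p_1<1/2$. Outside this interval we find the optimal rate explicitly, with a strong converse. Inside it we find the optimal one-way rate, improve on it with three messages, and bound the saving from both sides. The exact two-way rate inside the interval remains open.

## § 1. Introduction and main results

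**1. Statement of the problem.** An unknown block $\boldsymbol x\in\{-1,1\}^n$ passes through BSC$(p)$ and becomes $\boldsymbol y$ with probability
$$W_p(\boldsymbol y|\boldsymbol x)=p^{d(\boldsymbol x,\boldsymbol y)}(1-p)^{n-d(\boldsymbol x,\boldsymbol y)},$$
where $d$ is the Hamming distance. The hypotheses are $H_0:p=p_0$ and $H_1:p=p_1$, and the corresponding probabilities are denoted by $\mathbf P$ and $\mathbf Q$. Throughout,
$$0<p_0\le 1/2,\qquad 0<p_1<1,\qquad p_1\ne p_0 .$$
The case $p_0>1/2$ reduces to this one by changing the sign of $\boldsymbol y$.

The helper knows $\boldsymbol x$ and the statistician knows $\boldsymbol y$. In [1, 2] only the helper speaks, and Burnashev remarks in [1] that the two roles may be interchanged. Here both may speak. In a *protocol*, the symbols sent so far determine who speaks next, and the next symbol is a function of those symbols and of the speaker's block. The whole sequence of symbols is the *transcript*. The number of rounds is arbitrary, and only the number $N_n$ of possible transcripts is limited. The statistician decides from the transcript and $\boldsymbol y$. The error probabilities are
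$$\alpha_n=\max_{\boldsymbol x}\mathbf P(H_1\text{ is accepted}\,|\,\boldsymbol x),\qquad 
\beta_n=\max_{\boldsymbol x}\mathbf Q(H_0\text{ is accepted}\,|\,\boldsymbol x).$$

**2. Error exponent and minimal rates.** Logarithms are natural, $h$ is the binary entropy, and $D$ is the divergence. For $0<E\le D(p_0\|p_1)$, let $R^{\leftrightarrow}(E)$ be the infimum of those $R$ for which some sequence of protocols satisfies
$$\limsup\frac{\ln N_n}{n}\le R,\qquad \alpha_n\to0,\qquad \liminf\frac1n\ln\frac1{\beta_n}\ge E. \tag{1}$$
Let $R^{\to}(E)$ be the same infimum when only the helper speaks. By Stein's lemma, no exponent above $D(p_0\|p_1)$ is attainable. The values at $E=D(p_0\|p_1)$ are the *critical rates* $R^{\leftrightarrow}_{\rm crit}$ and $R^{\to}_{\rm crit}$.

For $0\le\delta\le1/2$ put
$$\lambda=\delta+p_0(1-2\delta),\qquad r(\delta)=h(\lambda)-h(\delta),$$
$$E(\delta)=\min\big\{(1-\delta)D(u\|p_1)+\delta D(v\|p_1):\ u,v\in[0,1],\ (1-\delta)u+\delta(1-v)=\lambda\big\}. \tag{2}$$
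This is Han's exponent [4] for a binary symmetric quantizer. We have $0\le r(\delta)\le h(p_0)$ and $r(1/2)=0$. The function $E(\delta)$ is continuous and strictly decreases from $D(p_0\|p_1)$ to $0$ (see § 4). So every attainable positive exponent equals $E(\delta)$ for exactly one $\delta\in[0,1/2)$.

**3. Known results.** The one-way problem goes back to Ahlswede and Csiszár [3], who solved it for testing against independence, here $p_1=1/2$. The standard schemes use quantization and binning [2, 4, 5, 6]. Burnashev [1] proved that $R^\to_{\rm crit}=h(p_0)$ when $p_1$ is below a threshold $p_1^*(p_0)$. Wen and Gohari [8] obtained a general converse, which strengthens that of Rahman and Wagner [7] and gives this equality for all $p_1<p_0$. Wu and Watanabe [9] solved one-way testing against dependence, here $p_0=1/2$. They also bounded the general one-way exponent by Han's exponent under the constraint $I(U;X|Y)\le R$. They credit a concurrent work with the same two results.

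Dialogues were studied for testing against independence in [10], with achievability bounds for general hypotheses in [11] and converse bounds for correlations in [12]. For the binary symmetric source, the question whether a dialogue helps at $p_1=1/2$ amounts to a conjecture of Liu, Cuff and Verdú on secret key generation [14, Conjecture 1]. Tyagi [13] settled its endpoint, which corresponds to the critical rate.

**4. Main results.** We decide whether a dialogue helps for all $p_0,p_1$ and all exponents.

**Theorem 1.** *Let $0\le\delta<1/2$ and $E=E(\delta)$. Then*
$$R^{\leftrightarrow}(E)=R^{\to}(E)=\begin{cases} r(\delta), & p_1<p_0,\\ \ln2-h(\delta), & p_1\ge1/2.\end{cases}$$

**Theorem 2.** *Let $p_0<p_1<1/2$, $0\le\delta<1/2$ and $E=E(\delta)$. Then $R^\to(E)=r(\delta)+E$, and*
$$0<\frac{g}{1+g}\,E\ \le\ R^{\to}(E)-R^{\leftrightarrow}(E)\ \le\ \min\{E,\ \eta\, r(\delta)\}, \tag{3}$$
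*where $g>0$ and $\eta\in(0,1/2)$ are defined by*
$$g=\frac{-\ln\left[1-p_0^2(1-2\delta)^2(1-2p_1)\right]}{\ln2-r(\delta)/2},\qquad \eta(1-\eta)=\frac{1-2p_1}{4(1-p_0)^2}.$$
*Three messages suffice to save $gE/(1+g)$.*

**Corollary.** *Both critical rates equal $h(p_0)$ if $p_1<p_0$, and both equal $\ln2$ if $p_1\ge1/2$. If $p_0<p_1<1/2$, then*
$$R^{\leftrightarrow}_{\rm crit}<R^{\to}_{\rm crit}=h(p_0)+D(p_0\|p_1),$$
*and the difference equals $(p_1-p_0)^2(1-2p_1)$ up to a factor lying between two positive constants that depend only on $p_0$.*

The last assertion follows from (3) with $\delta=0$, because
$$2(p_1-p_0)^2\le D(p_0\|p_1)\le \frac{2(p_1-p_0)^2}{p_0},\qquad g\ge p_0^2(1-2p_1),\qquad \eta\le2(1-2p_1).$$

*Remark* 1. All lower bounds on the rates are proved with $\alpha_n\to0$ weakened to $\limsup\alpha_n<1$. They also hold for randomized protocols.

*Remark* 2. The bounds in (3) do not coincide. For $p_0=0.25$ and $p_1=0.45$ they give, in bits, $0.897<R^{\leftrightarrow}_{\rm crit}<0.9331$, whereas $R^\to_{\rm crit}=0.9348\ldots$

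The saving has the following source. When the alternative is the noisier channel, a binned message may be decoded wrongly. The one-way scheme spends the extra rate $E$ to detect this, and each check bit halves the error probability. In our dialogue, the decoded word selects a hidden half of the coordinates on which the roles are interchanged. After wrong decoding the two parties select different halves. Their check bits then become *negatively* correlated, so each bit reduces the error probability by more than half.

The converses rest on a concavity property of $2\times2$ tables with a given odds ratio (Lemma 2). The one-way schemes are recalled in § 2, and the dialogue is constructed in § 3. A bound valid for every protocol is derived in § 4. It is applied to $p_1<1/2$ in § 5 and to $p_1\ge1/2$ in § 6. Lemma 2 is proved in the Appendix.

We write $A\lesssim B$ if $A\le e^{o(n)}B$ uniformly in the blocks involved, and $A\sim B$ if also $B\lesssim A$. Integer parts are omitted. We put $\rho_j=1-2p_j=\tanh t_j$ for $j=0,1$.

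## § 2. Upper bounds for the rate: one message

**1. Randomization.** It suffices to construct protocols with common randomness for a uniformly distributed input. Indeed, multiply both blocks by a common uniform vector of signs. The error probabilities for each $\boldsymbol x$ then equal those for the uniform input. By Markov's inequality, for each $\boldsymbol x$ a realization of the randomness has both errors at most three times their means with probability at least $1/3$. Since $2^n(2/3)^{2n}<1$, some list of $2n$ realizations contains such a realization for every $\boldsymbol x$. The helper puts its number in the first message, which does not change the rate.

**2. Random codes.** Fix $\delta\in[0,1/2)$ and write $r=r(\delta)$, $E=E(\delta)$. A *code* of length $l$, with $l$ proportional to $n$, consists of three independent random objects:

- a set $\mathcal C$ containing each word independently with probability $\vartheta=\min\{1,\,l/\binom{l}{\delta l}\}\sim e^{-h(\delta)l}$;
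- a uniformly random ordering of all words;
- independent uniform labels from $\{1,\dots,M\}$, one for each word.

The *representative* $\boldsymbol u(\boldsymbol x)$ is the first word of $\mathcal C$ at distance $\delta l$ from $\boldsymbol x$. It exists with probability at least $1-e^{-l}$. Whenever a step cannot be performed, a special symbol is sent and $H_1$ is accepted.

Introduce the spherical slice $SL_{\boldsymbol y}=\{\boldsymbol v:|d(\boldsymbol v,\boldsymbol y)-\lambda l|\le l^{2/3}\}$, of size $\sim e^{h(\lambda)l}$. Then
$$\Pr\{\boldsymbol u(\boldsymbol x)=\boldsymbol v\}\lesssim W_\delta(\boldsymbol v|\boldsymbol x),\qquad 
\mathbf 1\{\boldsymbol v\in SL_{\boldsymbol y}\}\lesssim e^{h(\lambda)l}\,W_\lambda(\boldsymbol v|\boldsymbol y). \tag{4}$$

Let $d(\boldsymbol u,\boldsymbol x)=\delta l$. Count the channel errors separately on the coordinates where $\boldsymbol u$ and $\boldsymbol x$ agree and where they differ. This gives
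$$\mathbf P(\boldsymbol u\in SL_{\boldsymbol y}|\boldsymbol x)\to1,\qquad \mathbf Q(\boldsymbol u\in SL_{\boldsymbol y}|\boldsymbol x)\lesssim e^{-lE}. \tag{5}$$
The minimum in (2) is convex in the right-hand side of the constraint and vanishes at $\delta+p_1(1-2\delta)$. Hence, for $p_1<p_0$, the second bound in (5) also holds for the event $d(\boldsymbol u,\boldsymbol y)\ge\lambda l-l^{2/3}$.

The helper sends the label of $\boldsymbol u=\boldsymbol u(\boldsymbol x)$. The statistician uses a *search region* $\mathcal D\supseteq SL_{\boldsymbol y}$. He *decodes* $\hat{\boldsymbol u}$ if this is the only word of $\mathcal C\cap\mathcal D$ with that label and it lies in $SL_{\boldsymbol y}$. The probability that $\mathcal C\cap\mathcal D$ contains a word other than $\boldsymbol u$ with that label is at most $\vartheta|\mathcal D|/M$. So if $M\ge l\vartheta|\mathcal D|$, then under $H_0$ he decodes $\boldsymbol u$ with probability tending to 1.

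The following bounds are known [4, 5].

**Proposition 1.** *We have $R^\to(E)\le\min\{\ln2-h(\delta),\ r+E\}$. If $p_1<p_0$, then $R^\to(E)\le r$.*

*Proof.* Take $l=n$ and accept $H_0$ when a word is decoded. In each of the following cases (5) gives $\beta_n\lesssim e^{-nE}$.

Let $\mathcal D$ be the whole space and $M\sim2^ne^{-h(\delta)n}$. Then acceptance implies $\boldsymbol u\in SL_{\boldsymbol y}$.

Let $\mathcal D=SL_{\boldsymbol y}$ and $M\sim e^{(r+E)n}$. Then a wrong word is decoded with probability $\lesssim e^{-nE}$.

For $p_1<p_0$, let $\mathcal D$ be the ball of radius $\lambda n+n^{2/3}$ around $\boldsymbol y$, and let $M\sim e^{rn}$. Then acceptance implies $d(\boldsymbol u,\boldsymbol y)\ge\lambda n-n^{2/3}$. $\Box$

## § 3. Upper bound for the rate: dialogue

**Proposition 2.** *If $p_0<p_1<1/2$, then $R^{\leftrightarrow}(E)\le r+E/(1+g)$.*

*Proof.* Write $n=n_1+2l$, where
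$$2l\,(\ln2-r/2)(1+g)=nE. \tag{6}$$
Since $0<E\le D(p_0\|p_1)<\ln2-h(p_0)\le\ln2-r$, both $l$ and $n_1$ are positive fractions of $n$. In all codes below the search region is the slice. The number of labels is the least one allowed in § 2, so its rate is $r$.

Take one code of length $n_1$. For every word $\boldsymbol k$ of length $n_1$, take an independent *instruction*. It consists of a uniformly random $l$-subset $S_{\boldsymbol k}$ of the last $2l$ coordinates, a first code on $S_{\boldsymbol k}$, and an independent second code on its complement among those coordinates. The protocol has three messages.

1. The helper finds the representative $\boldsymbol k$ of his first $n_1$ symbols and adopts instruction $\boldsymbol k$. With $S=S_{\boldsymbol k}$, he finds the representative $\boldsymbol u$ of $\boldsymbol x_S$ in the first code. He sends the labels of $\boldsymbol k$ and $\boldsymbol u$.
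2. The statistician decodes $\hat{\boldsymbol k}$ and adopts instruction $\hat{\boldsymbol k}$. With $\hat S=S_{\hat{\boldsymbol k}}$, he uses its first code to decode $\hat{\boldsymbol u}$ from the second label and $\boldsymbol y_{\hat S}$. In its second code he finds the representative $\boldsymbol u'$ of $\boldsymbol y_{\hat S^c}$. He sends the word $\boldsymbol v\in\{-1,1\}^{2l}$ equal to $\hat{\boldsymbol u}$ on $\hat S$ and to $-\boldsymbol u'$ on $\hat S^c$.
3. The helper checks that $\boldsymbol v_S=\boldsymbol u$, and that $-\boldsymbol v_{S^c}$ belongs both to his second code and to $SL_{\boldsymbol x_{S^c}}$. He reports the result in one bit, and $H_0$ is accepted if all checks succeed.

By (6),
$$\ln N_n\le r(n_1+l)+2l\ln2+o(n)=n\Big(r+\frac E{1+g}\Big)+o(n).$$

For a uniform input, (5) also holds with $\boldsymbol x$ and $\boldsymbol y$ interchanged. So under $H_0$ all checks succeed with probability tending to 1.

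Now let $H_1$ be true. Acceptance with $\hat{\boldsymbol k}=\boldsymbol k$ requires each of the representatives $\boldsymbol k,\boldsymbol u,\boldsymbol u'$ to lie in the slice around the other party's symbols. These events concern disjoint sets of coordinates. By (5), their joint probability is $\lesssim e^{-nE}$.

Next, condition on any values $\hat{\boldsymbol k}\ne\boldsymbol k$. The two adopted instructions are independent of each other and of the last $2l$ symbols. Fix these symbols, the sets $S,\hat S$ and a word $\boldsymbol v$. For $\boldsymbol v$ to be sent and accepted, four events must occur, one for each of four independent codes. By (4), their successive conditional probabilities have the following bounds, up to factors $e^{o(n)}$.

| Event | Bound |
|---|---|
| The helper's representative is $\boldsymbol v_S$ | $W_\delta(\boldsymbol v_S\mid\boldsymbol x_S)$ |
| $-\boldsymbol v_{S^c}$ is in the helper's second code and in his slice | $e^{rl}\,W_\lambda(-\boldsymbol v_{S^c}\mid\boldsymbol x_{S^c})$ |
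| $\boldsymbol v_{\hat S}$ is in the statistician's first code and in his slice, and has the received label | $W_\lambda(\boldsymbol v_{\hat S}\mid\boldsymbol y_{\hat S})$ |
| The statistician's representative is $-\boldsymbol v_{\hat S^c}$ | $W_\delta(-\boldsymbol v_{\hat S^c}\mid\boldsymbol y_{\hat S^c})$ |

Multiply these bounds and average over $S$ and $\hat S$. At the cost of a factor $(2l+1)^2$, we may average over subsets of all sizes. The average then factorizes and equals
$$e^{rl}\prod_{i}\frac{1+cv_ix_i}{2}\cdot\frac{1-cv_iy_i}{2},\qquad c=\lambda-\delta=p_0(1-2\delta).$$
Summing over $\boldsymbol v$ gives $e^{rl}\prod_i(1-c^2x_iy_i)/2$. Under $H_1$ the mean of this expression is
$$e^{rl}\Big(\frac{1-c^2\rho_1}{2}\Big)^{2l}=e^{-2l(\ln2-r/2)(1+g)}=e^{-nE}.\qquad\Box$$

## § 4. General bound for the error probability $\beta_n$

**1. Reduction to one coordinate.** For a law $V$ of a pair of blocks $(\boldsymbol X,\boldsymbol Y)$ put
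$$m(V)=\mathbf E\sum_iX_iY_i,\qquad I(V)=I(\boldsymbol X;\boldsymbol Y),\qquad G(V)=H(\boldsymbol X|\boldsymbol Y)+H(\boldsymbol Y|\boldsymbol X),$$
$$\Psi_t(V)=\max_{\tilde V}\,[\,t\,m(\tilde V)-I(\tilde V)\,],\qquad L_t(V)=\Psi_t(V)-t\,m(V)+I(V)\ge0. \tag{7}$$
The maximum is over laws with the same two marginals as $V$. Note that $\Psi_0=0$ and $L_0=I$.

A law on $\{-1,1\}^2$ is called a *table*. Let $U_i=(Y_1,\dots,Y_{i-1},X_{i+1},\dots,X_n)$. Choose $i$ uniformly, draw $U_i$ according to $V$, and let $T[V]$ be the conditional law of $(X_i,Y_i)$ given $U_i$. This is a random table.

**Lemma 1.** *For every law $V$ and every real $t$,*
$$m(V)=n\,\mathbf E\,m(T[V]),\qquad G(V)\le n\,\mathbf E\,G(T[V]),\qquad L_t(V)\ge n\,\mathbf E\,L_t(T[V]).$$

Variables of the form $U_i$ are used for one-way testing in [8], and a sequential coupling of the kind below is used in [9]. We need the argument for an arbitrary joint law.

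*Proof.* The first relation is immediate. The chain rule gives $H(\boldsymbol Y|\boldsymbol X)\le\sum_iH(Y_i|X_i,U_i)$. In the reverse order it gives $H(\boldsymbol X|\boldsymbol Y)\le\sum_iH(X_i|Y_i,U_i)$. This proves the second relation.

Let $T_{i,u}$ be the conditional table given $U_i=u$, and let $\tilde T_{i,u}$ attain $\Psi_t(T_{i,u})$. Construct $\tilde V$ as follows. Draw $\boldsymbol X$ from its marginal under $V$. Then, for $i=1,\dots,n$, draw $Y_i$ from $\tilde T_{i,U_i}(\cdot|X_i)$.

If $(U_i,X_i)$ has the same law under $\tilde V$ and $V$, then so does $(U_i,Y_i)$, since the two tables have the same marginals. But $(U_i,Y_i)$ is $(U_{i+1},X_{i+1})$ for $i<n$, and is $\boldsymbol Y$ for $i=n$. By induction, $\tilde V$ has the marginals of $V$, each $U_i$ keeps its law, and the conditional tables of $\tilde V$ are the $\tilde T_{i,u}$.

Under $\tilde V$ the above inequality for $H(\boldsymbol Y|\boldsymbol X)$ is an equality. Therefore
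$$I(V)-I(\tilde V)\ge\sum_i\mathbf E\,[I(T_{i,U_i})-I(\tilde T_{i,U_i})].$$
Adding $t[m(\tilde V)-m(V)]$ proves the third relation. $\Box$

**2. Tables with a given odds ratio.** Let $a,b,c,d$ be the probabilities of $(1,1)$, $(1,-1)$, $(-1,1)$, $(-1,-1)$. Put $\xi=\mathbf EX$ and $\zeta=\mathbf EY$.

If $|\xi|,|\zeta|<1$, the maximizer in (7) is the unique table with these means and odds ratio $ad/(bc)=e^{4t}$. Its value of $m$, denoted by $m_t$, increases in $t$ and solves
$$(1+m_t)^2-(\xi+\zeta)^2=e^{4t}\,[(1-m_t)^2-(\xi-\zeta)^2].$$
Thus $m_0=\xi\zeta$, and for $t>0$, with $\kappa=\coth2t>1$,
$$m_{\pm t}=\pm\Big(\kappa-\sqrt{\kappa^2-1+\xi^2+\zeta^2\mp2\kappa\xi\zeta}\Big). \tag{8}$$
If one marginal is degenerate, the marginals determine the table and (8) still holds.

Let $\mathcal T(t)$ be the compact set of tables with $ad=e^{4t}bc$. The positive tables are dense in it, and its other members have a degenerate marginal. Differentiating the maximum in (7) gives
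$$\Psi_t(T)=\int_0^tm_s\,ds,\qquad L_t(T)=\int_{t_0}^t\,[m_s-m(T)]\,ds\quad\text{for }T\in\mathcal T(t_0). \tag{9}$$
The first formula holds for every table. All these functions are continuous in $T$.

Let $T_\delta\in\mathcal T(t_0)$ be the table in which $\Pr\{X=-1\}=\delta$ and $Y$ is the output of BSC$(p_0)$. Then
$$m(T_\delta)=\rho_0,\qquad I(T_\delta)=h(\lambda)-h(p_0),\qquad G(T_\delta)=2h(p_0)-r(\delta).$$
The pairs $(u,v)$ in (2) describe all tables with the marginals of $T_\delta$. The function minimized there is $I-t_1m$ plus a constant, and it equals $D(p_0\|p_1)$ at $T_\delta$. Hence
$$E(\delta)=D(p_0\|p_1)-L_{t_1}(T_\delta). \tag{10}$$
For $T_\delta$ we have $\xi=1-2\delta$ and $\zeta=\rho_0\xi$. By (8), for $s\ne0,t_0$ the value $m_s$ is strictly monotone in $\delta$ and equals $\rho_0$ at $\delta=0$. So (9) and (10) show that $E(\delta)$ is continuous and strictly decreasing.

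The next lemma is the main tool for the converses.

**Lemma 2.** *Let $t_0\ge0$ be arbitrary. Let $T$ be a random element and $T^*$ a fixed element of $\mathcal T(t_0)$, with*
$$\mathbf E\,m(T)=m(T^*),\qquad \mathbf E\,G(T)\ge G(T^*).$$
*Then $\mathbf E\,L_t(T)\ge L_t(T^*)$ for all $t\ge0$. If $t_0=0$, this holds for all real $t$.*

*Remark* 3. The idea of replacing a protocol by a mixture of such tables with a prescribed mean correlation comes from [14]. The conjecture made there corresponds to $t=0$ and $T^*=T_\delta$.

**3. Application to a protocol.** Consider protocols satisfying (1) for some $R$ and $E$, with $\alpha_n\to0$ weakened to $\limsup\alpha_n<1$. Let the input be uniform, and from now on let $\mathbf P,\mathbf Q$ denote the joint laws of the two blocks. The event $\mathcal F$ that $H_0$ is accepted has $\mathbf P(\mathcal F)\ge\varepsilon>0$ for large $n$, and $\mathbf Q(\mathcal F)\le\beta_n$. A randomized protocol has a realization with $\mathbf P(\mathcal F)\ge\varepsilon/2$ and $\mathbf Q(\mathcal F)\le2\beta_n/\varepsilon$, so deterministic protocols suffice.

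Append the decision to the transcript and call the result $\Pi$. By induction over the symbols, each event $\{\Pi=\pi\}$ is a rectangle $\mathcal A_\pi\times\mathcal B_\pi$. Let $P_\pi$ be the law $\mathbf P$ conditioned on it, and let $P_\pi^\times$ be the product of the two marginals of $P_\pi$. We have
$$\mathbf P(\boldsymbol x,\boldsymbol y)=(4\cosh t_0)^{-n}\prod_ie^{t_0x_iy_i}.$$
So the conditional table of $P_\pi$ given $U_i$ has the form $f_1(x_i)f_2(y_i)e^{t_0x_iy_i}$. Thus $T[P_\pi]\in\mathcal T(t_0)$. Also $T[P^\times_\pi]\in\mathcal T(0)$.

Below, entropies and expectations refer to $P'=\mathbf P(\cdot|\mathcal F)$. Its density with respect to $\mathbf P$ is bounded, so
$$m(P')=n\rho_0+o(n),\qquad H(\boldsymbol X),\,H(\boldsymbol Y)=n\ln2+O(1),\qquad H(\boldsymbol X,\boldsymbol Y)=n[\ln2+h(p_0)]+o(n). \tag{11}$$

Pass to a subsequence along which the limits
$$R_0=\lim\frac{H(\Pi)}n,\qquad C=\lim\frac{H(\Pi|\boldsymbol X)+H(\Pi|\boldsymbol Y)}n,\qquad \bar L_t=\lim\frac{\mathbf E\,L_t(P_\Pi)}n\quad(t=0,t_0,t_1)$$
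exist. We may also assume that $T[P_\Pi]$ and $T[P_\Pi^\times]$ converge in distribution to random tables $T\in\mathcal T(t_0)$ and $T^\times\in\mathcal T(0)$.

**Lemma 3.** *We have $C\le R_0\le R$ and*
$$\bar L_{t_0}=0,\qquad \bar L_0=\ln2-h(p_0)-R_0+C,\qquad E\le D(p_0\|p_1)-\bar L_{t_1}. \tag{12}$$
*If $C\le r(\delta)$ for some $\delta\in[0,1/2]$, then $\bar L_t\ge L_t(T_\delta)$ for each nonnegative $t\in\{0,t_1\}$.*

*Proof.* Given the past, each symbol of $\Pi$ is a function of one of the blocks. The chain rule therefore gives $H(\Pi|\boldsymbol X)+H(\Pi|\boldsymbol Y)\le H(\Pi)\le\ln 2N_n$. The formula for $\bar L_0$ follows from (11) and the identity
$$I(\boldsymbol X;\boldsymbol Y|\Pi)=I(\boldsymbol X;\boldsymbol Y)-H(\Pi)+H(\Pi|\boldsymbol X)+H(\Pi|\boldsymbol Y).$$

Every law with the marginals of $P_\pi$ is supported on $\mathcal A_\pi\times\mathcal B_\pi$. By the Gibbs inequality,
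$$\ln\sum_{\mathcal A_\pi\times\mathcal B_\pi}e^{t\sum x_iy_i}\ \ge\ H(P_\pi)+t\,m(P_\pi)+L_t(P_\pi).$$
At $t=t_0$ the left-hand side equals $H(P_\pi)+t_0m(P_\pi)$, so $L_{t_0}(P_\pi)=0$. Comparing $t=t_0$ with $t=t_1$, we get
$$\ln\frac{\mathbf P(\pi)}{\mathbf Q(\pi)}\le n\ln\frac{\cosh t_1}{\cosh t_0}+(t_0-t_1)\,m(P_\pi)-L_{t_1}(P_\pi).$$
By (11), the first two terms on the right have total mean $nD(p_0\|p_1)+o(n)$. Jensen's inequality, applied to $\mathbf Q(\mathcal F)=\mathbf P(\mathcal F)\,\mathbf E[\mathbf Q(\Pi)/\mathbf P(\Pi)]$, gives
$$\ln\frac1{\beta_n}\le\mathbf E\ln\frac{\mathbf P(\Pi)}{\mathbf Q(\Pi)}+O(1). \tag{13}$$
This proves (12).

Finally, $\mathbf E\,G(P_\Pi)=G(P')-H(\Pi|\boldsymbol X)-H(\Pi|\boldsymbol Y)$. Lemma 1 and (11) give in the limit
$$\mathbf E\,m(T)=\rho_0,\qquad \mathbf E\,G(T)\ge2h(p_0)-C,\qquad \bar L_t\ge\mathbf E\,L_t(T).$$
If $C\le r(\delta)$, apply Lemma 2 with $T^*=T_\delta$. $\Box$

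## § 5. Lower bounds for the rate: the case $p_1<1/2$

Suppose the protocols attain the exponent $E=E(\delta)$. Then
$$R\ge C\ge r(\delta). \tag{14}$$
Otherwise $C=r(\delta')$ for some $\delta'\in(\delta,1/2]$. Since $t_1>0$, Lemma 3 and (10) would give $E\le E(\delta')<E(\delta)$.

**1. Case $p_1<p_0$.** Inequality (14) and Proposition 1 prove the first line of Theorem 1.

**2. Case $p_0<p_1<1/2$.** Now $0<\rho_1<\rho_0$. Following Rahman and Wagner [7], we add a block $\boldsymbol Z$ that makes the two observations conditionally independent under $H_1$.

Under $\mathbf P$ and $P'$, generate $Z_i\in\{-1,1\}$ by a memoryless channel with $\mathbf E(Z_i|X_i,Y_i)=\gamma_1X_i+\gamma_2Y_i$, where
$$\gamma_1,\gamma_2\ge0,\qquad \gamma_1+\gamma_2\le1,\qquad (\gamma_1+\rho_0\gamma_2)(\rho_0\gamma_1+\gamma_2)=\rho_1 .$$
Then $\mathbf P_{\boldsymbol Z}\mathbf P_{\boldsymbol X|\boldsymbol Z}\mathbf P_{\boldsymbol Y|\boldsymbol Z}$ is an extension of $\mathbf Q$. For this extension, $\mathbf Q(\pi|\boldsymbol z)=\mathbf P(\mathcal A_\pi|\boldsymbol z)\,\mathbf P(\mathcal B_\pi|\boldsymbol z)$.

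The law $P'_{\boldsymbol X|\pi,\boldsymbol z}$ is supported on $\mathcal A_\pi$. Hence
$$-\mathbf E\ln\mathbf P(\mathcal A_\Pi|\boldsymbol Z)\le\mathbf E\,D(P'_{\boldsymbol X|\Pi,\boldsymbol Z}\|\mathbf P_{\boldsymbol X|\boldsymbol Z})=I(\Pi;\boldsymbol X|\boldsymbol Z)+O(1),$$
and similarly for $\mathcal B_\Pi$. By (13) and data processing,
$$\begin{aligned}
\ln\frac1{\beta_n}&\le D(P'_{\Pi\boldsymbol Z}\|\mathbf Q_{\Pi\boldsymbol Z})+O(1)\\
&\le H(\Pi|\boldsymbol Z)-H(\Pi|\boldsymbol X,\boldsymbol Z)-H(\Pi|\boldsymbol Y,\boldsymbol Z)+O(1)\\
&\le n(R-C)+I(\Pi;\boldsymbol Z|\boldsymbol X)+I(\Pi;\boldsymbol Z|\boldsymbol Y)+o(n).
\end{aligned}\tag{15}$$

*One message.* Take $\gamma_1=0$ and $\gamma_2=\sqrt{\rho_1/\rho_0}$. Then $I(\Pi;\boldsymbol Z|\boldsymbol Y)=0$. Given $\boldsymbol X$, only the appended decision is random, so $I(\Pi;\boldsymbol Z|\boldsymbol X)\le\ln2$. By (14) and (15), $R\ge r(\delta)+E$. With Proposition 1 this gives $R^\to(E)=r(\delta)+E$.

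*Dialogue.* Take $\gamma_1=\gamma_2=\gamma=\sqrt{\rho_1}/(1+\rho_0)<1/2$, so that $\gamma^2=\eta(1-\eta)$. For fixed $X_i$, the channel $Y_i\to Z_i$ contracts divergence by the factor $\eta$. To see this, let $q=\Pr\{Y_i=X_i\}$, so that $\mathbf EX_iZ_i=2\gamma q$. Consider $\eta$ times the input divergence minus the output divergence. It vanishes to first order at the reference input, and its second derivative in $q$ is
$$\frac{\eta}{q(1-q)}-\frac{4\gamma^2}{1-4\gamma^2q^2}=\frac{\eta\,[1-2(1-\eta)q]^2}{q(1-q)(1-4\gamma^2q^2)}\ge0.$$

The contraction extends to blocks when the reference law is a product. Indeed, in the chain rule for the output divergence, conditioning on $Y_1,\dots,Y_{i-1}$ in place of $Z_1,\dots,Z_{i-1}$ can only increase the $i$-th term. Therefore
$$I(\Pi;\boldsymbol Z|\boldsymbol X)\le\mathbf E\,D(P'_{\boldsymbol Z|\boldsymbol X,\Pi}\|\mathbf P_{\boldsymbol Z|\boldsymbol X})\le\eta\,\mathbf E\,D(P'_{\boldsymbol Y|\boldsymbol X,\Pi}\|\mathbf P_{\boldsymbol Y|\boldsymbol X})=\eta H(\Pi|\boldsymbol X)+O(1).$$
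The same holds with the blocks interchanged. Now (14) and (15) give
$$R\ge\max\{r(\delta),\ E+(1-\eta)r(\delta)\}.$$
Together with Proposition 2, this proves Theorem 2. $\Box$

## § 6. Lower bound for the rate: the case $p_1\ge1/2$

If $p_0=1/2$, then $r(\delta)=\ln2-h(\delta)$, and changing the sign of $\boldsymbol y$ reduces the problem to § 5. So let $t_0>0\ge t_1$. We show that, for every $\delta\in[0,1/2]$,
$$R\le\ln2-h(\delta)\quad\Longrightarrow\quad\bar L_{t_1}\ge L_{t_1}(T_\delta). \tag{16}$$
By (10) and (12), the conclusion gives $E\le E(\delta)$. Since $E(\delta)$ strictly decreases, this and Proposition 1 will complete the proof of Theorem 1.

**1. Case $p_1=1/2$.** Under the assumption of (16) we have
$$\bar L_0\ge h(\lambda)-h(p_0)=I(T_\delta). \tag{17}$$
For $C\le r(\delta)$ this is the last assertion of Lemma 3. For $C>r(\delta)$ it follows from the formula for $\bar L_0$ in (12). Inequality (17) holds whatever $p_1$ is, and it proves (16) when $t_1=0$.

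**2. Case $p_1>1/2$.** We apply Lemma 1 again, this time to $P_\pi^\times$. The two blocks are then revealed independently and in opposite orders. A similar use of time reversal, for Gaussian measures, is made in [15].

We have $\mathbf E\,G(P_\Pi^\times)=H(\boldsymbol X,\boldsymbol Y|\Pi)+I(\boldsymbol X;\boldsymbol Y|\Pi)$. By Lemma 1, (11) and (17),
$$\mathbf E\,G(T^\times)\ge\ln2+h(p_0)-R_0+\bar L_0\ge h(\delta)+h(\lambda). \tag{18}$$
The function $\Psi_t$ depends only on the marginals and equals $L_t+tm$ on product laws. So for $t=t_0,t_1$, Lemma 1 and (17) give
$$\mathbf E\,\Psi_t(T^\times)\le\bar L_t+t\rho_0-\bar L_0\le\Psi_t(T_\delta)+\bar L_t-L_t(T_\delta). \tag{19}$$

*Passing to one table.* We claim that some $T^*\in\mathcal T(0)$ satisfies
$$G(T^*)\ge\mathbf E\,G(T^\times),\qquad \Psi_t(T^*)\le\mathbf E\,\Psi_t(T^\times)\quad\text{for all real }t. \tag{20}$$
A product table has $m=\xi\zeta$ and
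$$G=2\ln2-\varphi(\xi^2)-\varphi(\zeta^2),\qquad \varphi(s)=\sum_{j\ge1}\frac{s^j}{2j(2j-1)}.$$
The function $\varphi$ is convex and increasing. Put $\bar m=\mathbf E\,m(T^\times)$. Consider the product tables with $\xi\zeta=\bar m$ and $\sqrt{|\bar m|}\le\xi\le1$, taking $\zeta=0$ if $\bar m=0$. At the left end, $G\ge\mathbf E\,G(T^\times)$ by Jensen's inequality and $\xi^2+\zeta^2\ge2|\xi\zeta|$.

If $G=\mathbf E\,G(T^\times)$ somewhere on this curve, take that table and apply Lemma 2 to $\mathcal T(0)$. Otherwise take $\xi=1$, where $L_t=0$ for all $t$. In both cases (20) follows.

*Comparing $T^*$ with $T_\delta$.* Let $\Delta_1$ and $\Delta_2$ be the increments of $\xi^2+\zeta^2$ and of $\xi\zeta$, respectively, on passing from $T_\delta$ to $T^*$.

The sum of the two marginal entropies is a strictly concave function of $(\xi+\zeta,\xi-\zeta)$ and is even in each argument. By (18) and (20), this sum is at least as large for $T^*$ as for $T_\delta$. Hence the quantities $(\xi\pm\zeta)^2$ cannot both increase, which means that
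$$\Delta_1\le2|\Delta_2|. \tag{21}$$

At $t=t_0$, (19) and (20) give $\Psi_{t_0}(T^*)\le\Psi_{t_0}(T_\delta)$. By (8) and (9), $\Delta_1\ge2\kappa\Delta_2$ for some $\kappa>1$. With (21) this forces $\Delta_2\le0$, and then $\Delta_1+2\kappa\Delta_2\le0$ for every $\kappa>1$.

By (8), $m_{-s}(T^*)\le m_{-s}(T_\delta)$ for all $s>0$. Since $t_1<0$, (9) gives $\Psi_{t_1}(T^*)\ge\Psi_{t_1}(T_\delta)$. Now (19) and (20) at $t=t_1$ yield (16). Theorem 1 is proved. $\Box$

## APPENDIX

Letters newly defined in the Appendix are local to it.

**1. The function $F(k,s)$ and the proof of Lemma 2.** For $k>1$ and $s<1$, including negative $s$, put
$$f(s)=\int_0^1\frac{dy}{1-sy^2},\qquad J=f(s)+\frac1kf\Big(\frac s{k^2}\Big),\qquad F(k,s)=\frac12\ln\frac{1-s}{k^2-s}+sJ .$$
The function $F$ is smooth. For $s=x^2$,
$$F(k,x^2)=\frac{1+x}2\ln\frac{1+x}{k-x}+\frac{1-x}2\ln\frac{1-x}{k+x}. \tag{22}$$

**Lemma 4.** *Let $\nu\ge0$ and $\chi\le\nu(2-\nu)$. On the convex domain*
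$$k>1,\qquad\omega>0,\qquad\Delta:=k-1+\nu+\chi\omega/2>0$$
*put $s=1-\omega(k-1+\nu)-\chi\omega^2/4$. Then $s<1$, the function $F(k,s)$ is convex in $(k,\omega)$, and its derivative in $\omega$ is negative.*

*Proof of Lemma 2.* If $T^*$ has a degenerate marginal, then $L_t(T^*)=0$ and there is nothing to prove. So let $T^*$ be positive. By (9), it suffices to show that, for $t>0$ and $t\ne t_0$,
$$\mathbf E\,|m_t(T)-m(T)|\ge|m_t(T^*)-m(T^*)|. \tag{23}$$
When $t_0=0$, negative $t$ is covered by changing the sign of $Y$.

Put $\theta=e^{4t}>1$ and $\theta_0=e^{4t_0}\ge1$. For a table in $\mathcal T(t_0)$ put
$$A=a+d,\qquad B=b+c,\qquad z=\frac{m_t-m}4,\qquad w=\frac z{\theta-\theta_0}\ge0.$$
Then $A=(1+m)/2$ and $B=(1-m)/2$, and (23) says that $\mathbf Ew\ge w^*$.

For a positive table, $(a+z,b-z,c-z,d+z)$ is positive and has odds ratio $\theta$. Hence $w>0$ and
$$bc=(A+\theta B)w+(\theta-1)(\theta_0-\theta)w^2, \tag{24}$$
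$$A+\theta B+2(\theta-1)(\theta_0-\theta)w=(A+2z)+\theta(B-2z)>0. \tag{25}$$

The value $G$ is the sum of
$$(a+b)\ln(a+b)-a\ln a-b\ln b=\int_0^b\ln(1+a/y)\,dy$$
and the same expressions for the pairs $(d,b)$, $(a,c)$, $(d,c)$. Using $ad=\theta_0bc$, we obtain
$$G=\int_0^1G_v\,dv,\qquad G_v=b\ln\frac{\theta_0c+Av+bv^2}{bv^2}+c\ln\frac{\theta_0b+Av+cv^2}{cv^2}.$$
For fixed $v\in(0,1)$, the function $G_v$ is nonnegative and continuous on $\mathcal T(t_0)$.

Fix $v$ and define the constants
$$\phi=\frac{2v}{\theta_0-v^2},\qquad \nu=\phi(\theta-v)>0,\qquad \chi=\phi^2(\theta-1)(\theta_0-\theta).$$
Since $2-\nu=\phi(\theta_0/v-\theta)$, they satisfy
$$\nu(2-\nu)-\chi=\phi^2\,\theta\,(1-v)(\theta_0-v)/v>0 .$$

For a positive table put
$$k=1+\phi\Big(v+\frac AB\Big),\qquad \omega=\frac{4w}{\phi B},\qquad s=\Big(\frac{b-c}B\Big)^2.$$
By (24) and (25), the point $(k,\omega)$ lies in the domain of Lemma 4, and $s$ is the function defined there. By (22),
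$$G_v=B\ln\frac{\theta_0-v^2}{v^2}-B\,F(k,s).$$

The quantities $Bk$ and $B\omega$ are linear in $(A,B,w)$, and the perspective of a convex function is convex. So $G_v$ extends to a smooth concave function of $(A,B,w)$ on an open convex cone, with positive derivative in $w$. Its tangent plane at $T^*$ gives
$$G_v(T)\le G_v(T^*)+c_1(v)\,[m(T)-m(T^*)]+c_2(v)\,(w-w^*),\qquad c_2(v)>0.$$
This holds for positive tables, and by continuity on all of $\mathcal T(t_0)$.

If $\mathbf Ew<w^*$, then $\mathbf E\,G_v(T)<G_v(T^*)$ for every $v$. Integration over $v$ contradicts $\mathbf E\,G(T)\ge G(T^*)$. $\Box$

**2. An elementary inequality.** Put
$$u=1-s,\qquad K=k^2-s,\qquad Z=KJ-k+1,\qquad \varrho=\sqrt{4k^2+(k^2-1)^2/u}.$$
Note that $\varrho+Z>0$. We show that
$$\frac{\varrho-Z}{s}>0\qquad\text{for } k>1,\ s<1,\ s\ne0. \tag{26}$$

Let $\mu=\sqrt u$ and $f=f(s)$. We use the classical Huygens and Cusa inequalities
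$$3y\le2\sinh y+\tanh y,\qquad y\ge\frac{3\sin y}{2+\cos y}\qquad(y\ge0),$$
both of which follow by differentiation. With $s=\tanh^2y$ and $s=-\tan^2y$, respectively, they give
$$1\le f\le\frac13+\frac2{3\mu}\le\frac1\mu\quad(s>0),\qquad\quad 1\ge f\ge\frac3{1+2\mu}\ge\frac1\mu\quad(s<0). \tag{27}$$

Put $\ell=k^2-1$ and $Z_1=\ell f+1+\mu$. For $s>0$, (27) gives $Kf\le\ell f+\mu$ and $Kf(s/k^2)/k\le\sqrt K\le k$. Hence $Z\le Z_1$. For $s<0$ all these inequalities are reversed. So it suffices to show that
$$\varrho^2-Z_1^2=(\mu^{-2}-f^2)\,\ell^2+2\,[2-(1+\mu)f]\,\ell+4-(1+\mu)^2$$
has the sign of $s$.

This is true at $\ell=0$. One quarter of the discriminant of this polynomial in $\ell$ equals
$$(2f-1-\mu)^2-\frac{(1-\mu)^2}{\mu^2}(1+\mu)(3+\mu).$$
It is negative in both cases. For $s>0$, (27) gives
$$0\le2f-1-\mu\le\frac{1-\mu}\mu\Big(\mu+\frac43\Big),\qquad\text{and}\qquad \Big(\mu+\frac43\Big)^2<(1+\mu)(3+\mu).$$
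For $s<0$, it gives $0\le1+\mu-2f\le(\mu-1)(2\mu+5)/(2\mu+1)$, and
$$(2\mu+1)^2(1+\mu)(3+\mu)-\mu^2(2\mu+5)^2=4\mu^2+16\mu+3>0.$$
The polynomial therefore has no real root, and (26) follows.

**3. Proof of Lemma 4.** Put $\sigma=k-1+\nu>0$. Then $u=\omega(\sigma+\Delta)/2>0$ and $\Delta^2=\sigma^2+\chi u$. Define
$$C_1=k^2+s+2ks,\qquad C_2=k^2+s+2k,\qquad j=\frac{Z+2k}{(k+1)^2}>0.$$
Differentiation gives
$$F_{kk}=\frac{C_1}{K^2},\qquad F_{ks}=-\frac{k(k+1)}{K^2},\qquad 2F_s=J+\frac{k+1}K=\frac{j(k+1)^2}K,$$
$$2F_s+4sF_{ss}=\frac{(k+1)^2(k^2+s-2ks)}{uK^2}.$$
For $s>0$ these formulas follow from (22), and they extend to all $s<1$ by analyticity. In particular, the derivative of $F(k,s)$ in $\omega$ is $-F_s\Delta<0$.

It remains to show that $F''\ge0$ along every line in the $(k,\omega)$-plane, where primes denote derivatives along the line. By continuity we may assume $s\ne0$. From $u'=\Delta\omega'+\omega k'$ and $u''=2\omega'k'+\chi\omega'^2/2$ we get
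$$2uu''=u'^2-\frac{(\sigma u'-2uk')^2}{\Delta^2}.$$
Hence
$$F''=F_{kk}k'^2-2F_{ks}k'u'+\Big(F_{ss}-\frac{F_s}{2u}\Big)u'^2+\frac{F_s}{2u\Delta^2}(\sigma u'-2uk')^2 .$$

Put $\tau=(2-\nu)/(k+1)$. The assumption on $\chi$ gives $0<\Delta^2\le(k+1)^2N$, where
$$N=\frac{\sigma^2+\nu(2-\nu)u}{(k+1)^2}=1-2\tau\,\frac{k+s}{k+1}+s\tau^2 .$$
Substitute $y=(k+1)u'/(2u)$, $q=k'-y$ and $\Gamma=juK$. Then
$$K^2F''\ \ge\ C_1q^2+2C_2\,qy+\frac{C_1-\Gamma}s\,y^2+\frac\Gamma N\,(q+\tau y)^2. \tag{28}$$
We check that this quadratic form in $(q,y)$ is nonnegative.

*The coefficient of $q^2$.* It is clearly positive for $s>0$. For $s<0$, maximizing $N$ over $\tau$ gives $N\le uK/(|s|(k+1)^2)$. Since $Z>\varrho>1$ by (26),
$$C_1+\frac\Gamma N\ge C_1+|s|(Z+2k)=k^2+|s|(Z-1)>0.$$

*The determinant.* Denote it by $\Omega$. The identities
$$C_1^2-sC_2^2=uK^2,\qquad (k+s)\,C_1-(k+1)\,sC_2=kuK$$
give
$$sN\Omega=NuK^2-\Gamma^2+\frac{2\tau k\,uK\,\Gamma}{k+1}.$$
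Substituting $N$, $\Gamma$ and $\tau$, we obtain
$$\frac{(k+1)^2N}{uK^2}\,\Omega=\nu^2+2\nu\Big[k-1-ku\,\frac{j-1}s\Big]+\frac u{(k+1)^2}\cdot\frac{\varrho^2-Z^2}s .$$
The last term is positive by (26). For the bracket, use (26) together with $\varrho^2-(k^2+1)^2=(k^2-1)^2s/u$:
$$ku\,\frac{j-1}s=\frac{ku\,(Z-k^2-1)}{s(k+1)^2}\le\frac{ku\,(\varrho-k^2-1)}{s(k+1)^2}=\frac{k(k-1)^2}{\varrho+k^2+1}\le k-1.$$
Since $\nu\ge0$, we get $\Omega>0$. The form (28) is therefore nonnegative. $\Box$
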